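# The Statistical Price of a Convex Data Fidelity Term for Deblurring Images under Cauchy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational models for Cauchy noise often make the data fidelity term convex by adding a quadratic penalty centered at a median filter. We ask how much statistical efficiency a convex term must lose. Assuming that the noise level is known, we consider all shift-equivariant convex terms that use a window of $k$ pixels and have a centered, square-integrable score. For every window, whatever its shape, the least possible loss lies between two absolute constant multiples of $k^{-7/2}q^k$, where $q\approx0.7633$ is given by an explicit integral. We construct a term that attains this order. The $3\times3$ median penalty, with matched scale and at its convexity threshold, has efficiency above $0.912$, and so beats the optimal value $0.878$ for convex losses of a single residual. Its efficiency nevertheless stays bounded away from one over all windows and parameters. For piecewise constant images under a wide blur, with symmetric windows and suitably growing model parameters, these efficiencies give the limiting covariance of a local minimizer of the nonconvex model with a logarithmic potential.

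**AMS subject classifications:** 60F10, 62F12, 62F35, 94A08

**Key words:** Cauchy noise, convex data fidelity, asymptotic efficiency, median filter, nonconvex regularization.

## 1 Introduction

Cauchy noise is a common model for impulsive degradation in imaging. An $n\times n$ image $u^*$ is observed as
$$f=Hu^*+\xi\varepsilon,$$
where $H$ is a blur matrix, $\xi>0$ is the noise level, and the entries of $\varepsilon$ are independent with density $p(x)=1/(\pi(1+x^2))$. The negative log-likelihood is not convex, which complicates every variational method built on it.

Sciacchitano, Dong and Zeng [14] removed this difficulty by using the fidelity term
$$\sum_i\Big(\log\big(\gamma^2+(v_i-f_i)^2\big)+\mu(v_i-u_{0,i})^2\Big),\qquad v=Hu,\tag{1.1}$$
where $u_0$ is the median filter of $f$. This term is convex in $v$ exactly when $8\mu\gamma^2\ge1$. It was later combined with other convex regularizers [5, 16]. Other approaches keep the nonconvex likelihood [11] or maximize it over similar patches [9].

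Chen and Wang [4] combined (1.1) with a nonconvex potential of the gradient, such as $\varphi(t)=\ln(1+at)$, and analyzed a proximal linearization algorithm. Their model raises a statistical question. The slope of this potential is $a$ at zero but at most $1/t$ at a jump of height $t$, so it can flatten regions while hardly shrinking their contrast. The accuracy of the gray levels then rests on the fidelity term, which has been altered to make it convex. *How much accuracy does the alteration cost, and what is the least that a convex term must pay?*

For a loss that depends on one residual, the answer is known. Feng, Kao, Xu and Samworth [7] found the optimal convex loss by projecting the score onto the monotone functions. Under Cauchy noise its efficiency relative to maximum likelihood is about $0.878$ [7, Theorem 2 and Example 11]. The term (1.1) lies outside their class, because its $i$th summand also uses the neighbors of $f_i$. Limit theorems are available for convex losses of several observations [3], but we know of no result on the best efficiency of such losses computed on moving windows.

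In this paper, we solve this problem up to absolute constants. Put
$$q=\min_{\lambda>0}\frac1\pi\int_0^\pi e^{-\lambda\cos\phi\,(1+\cos\phi)}\,d\phi .\tag{1.2}$$
Let $e^*(W)$ be the best efficiency of a shift-equivariant convex fidelity term that uses a window $W$ of $k$ pixels, in the sense of Definitions 2.1 and 2.2. We prove that
$$c\,k^{-7/2}q^k\le 1-e^*(W)\le C\,k^{-7/2}q^k$$
for every $W$, and we give an explicit term that satisfies the upper bound. Thus no finite window is fully efficient, but the loss is exponentially small in the number of pixels, and its order does not depend on the shape of the window.

We then locate (1.1) on this scale. With a $3\times3$ median, $\gamma=\xi$ and $8\mu\gamma^2=1$, it already exceeds the bound of [7]. However, no choice of window and parameters makes its efficiency approach one. Finally, under Assumption 4.1 and for suitably growing parameters, we show that the efficiency governs the error of a local minimizer of the model of [4].

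Section 2 defines the class of fidelity terms and constructs the new one. Section 3 proves the sharp efficiency bounds. Section 4 treats the median penalty and the deblurring model, and Section 5 concludes.

## 2 The proposed fidelity term and restoration model

### 2.1 Basic notation

Pixels are indexed by $J=(\mathbb Z/n\mathbb Z)^2$, and $m=n^2$. The discrete gradient is
$$d_iu=(u_{i+(1,0)}-u_i,\ u_{i+(0,1)}-u_i).$$
The noise level is assumed known, and after rescaling we take $\xi=1$. Write
$$\rho(x)=\log(1+x^2),\qquad \psi(x)=\rho'(x)=\frac{2x}{1+x^2}.$$
Then $|\psi|\le1$, $|\psi'|\le2$, $|\psi'''|\le12$, and the Fisher information is $\mathbb E\psi(\varepsilon_0)^2=1/2$.

A *window* is a finite nonempty set $W\subset\mathbb Z^2$, and $k=|W|$. For $y\in\mathbb R^W$, let
$$P(y)=\prod_{w\in W}p(y_w),\qquad S(y)=\sum_{w\in W}\psi(y_w).$$
Expectations of functions on $\mathbb R^W$ are taken under the density $P$. The vector of ones is $\mathbf 1$, and $t^+=\max\{t,0\}$. In Sections 2 and 3, $c$ and $C$ denote positive absolute constants that may change from line to line.

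If $\varepsilon_0=\tan(\phi/2)$, then $\phi$ is uniform on $(-\pi,\pi)$ and $\psi'(\varepsilon_0)=\cos\phi(1+\cos\phi)$. This variable has positive mean and takes both signs. Hence the minimum in (1.2) is attained at a unique point, denoted by $\lambda$ from now on, and
$$q=\mathbb Ee^{-\lambda\psi'(\varepsilon_0)}<1,\qquad \mathbb E\big[\psi'(\varepsilon_0)e^{-\lambda\psi'(\varepsilon_0)}\big]=0.\tag{2.1}$$
Quadrature gives $\lambda\approx1.400$ and $q\approx0.7633$. The proofs do not use these values.

### 2.2 Convex fidelity terms and their efficiency

**Definition 2.1** (Window fidelity). *Let $\mathcal G(W)$ be the set of Borel functions $g:\mathbb R^W\to\mathbb R$ such that*

*(i) $t\mapsto g(y+t\mathbf 1)$ is nondecreasing for every $y$;*

*(ii) $\mathbb Eg=0$ and $\mathbb Eg^2<\infty$.*

*The fidelity term with score $g$ is the convex function*
$$\Phi_g(v)=\sum_{i\in J}\int_{v_i}^0 g(f_{i+W}-t\mathbf 1)\,dt .$$

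Up to an additive constant, this covers every sum $\sum_i\ell(v_i;f_{i+W})$ in which $\ell$ is convex in its first argument, is unchanged when the same constant is added to all its arguments, and has a score satisfying (ii). The term (1.1) corresponds to
$$g_{\gamma,\mu}(y)=\psi_\gamma(y_0)+2\mu\operatorname{med}(y),\qquad \psi_\gamma(x)=\frac{2x}{\gamma^2+x^2}.\tag{2.2}$$
The model of [4] with a logarithmic potential is the case $g=g_{\gamma,\mu}$ of
$$\min_{u\in\mathbb R^m}\ F_g(u):=\sum_{i\in J}\ln(1+a\|d_iu\|)+\frac\alpha2\,\Phi_g(Hu).\tag{2.3}$$

For centered $g,h\in L^2(P)$ and independent noise on $\mathbb Z^2$, define
$$[g,h]=\sum_{j\in\mathbb Z^2}\mathbb E\big[g(\varepsilon_W)h(\varepsilon_{j+W})\big],\qquad \sigma^2(g)=[g,g],\qquad \beta(g)=\mathbb E[gS].$$
The sum has finitely many nonzero terms. The form $[\cdot,\cdot]$ is symmetric and positive semidefinite, since it is the limiting covariance of normalized sums over large boxes. Differentiating the density shows that $\beta(g)$ is the derivative of $\mathbb Eg(\varepsilon_W+t\mathbf 1)$ at $t=0$. In particular, $\beta(g)\ge0$ on $\mathcal G(W)$.

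**Definition 2.2** (Efficiency). *For $g\in\mathcal G(W)$, put $e(g)=2\beta(g)^2/\sigma^2(g)$ if $\beta(g)>0$, and $e(g)=0$ otherwise. Put $e^*(W)=\sup_{g\in\mathcal G(W)}e(g)$.*

This is the ratio of the Cramér–Rao variance to the asymptotic variance obtained with $\Phi_g$; see Theorem 4.2. Since $[g,S/k]=\beta(g)$ and $\sigma^2(S/k)=1/2$, we have
$$1-e(g)=2\min_{t\ge0}\sigma^2(tg-S/k).\tag{2.4}$$
For a single pixel, the result of [7] states that $e^*(\{0\})\approx0.878$; in particular, $e^*(\{0\})<0.879$.

### 2.3 Construction of the new term

Let $L(t)=\sum_{w}\rho(y_w-t)$ be the negative log-likelihood of the window. It may have several local minima [13]. We make $L'$ monotone by comparing each point only with points that are at least as likely. Define
$$b^+(t)=\sup\{L'(s):s\le t,\ L(s)\le L(t)\},\qquad b^-(t)=\inf\{L'(s):s\ge t,\ L(s)\le L(t)\},$$
and
$$\Gamma(t;y)=\frac12\Big(\sup_{s\le t}b^-(s)+\inf_{s\ge t}b^+(s)\Big),\qquad g_*(y)=-\frac1k\,\Gamma(0;y).$$
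If $L$ has only one stationary point $\hat t$, then $\Gamma(t)=\max_{[\hat t,t]}L'$ for $t\ge\hat t$, and $\Gamma(t)=\min_{[t,\hat t]}L'$ for $t\le\hat t$. In that case the new loss follows the likelihood until its slope stops growing, and then continues linearly.

**Proposition 2.1** (Convexity). *The function $g_*$ belongs to $\mathcal G(W)$, is invariant under permutations of the coordinates, and satisfies $\beta(g_*)>0$. Moreover,*
$$|kg_*-S|\le\Delta:=\max\{b^+(0)-L'(0),\ L'(0)-b^-(0)\}.\tag{2.5}$$

*Proof.* Clearly $b^-\le L'\le b^+$. Let $t\le t'$. If $L(t)\le L(t')$, then $b^-(t)\le L'(t)\le b^+(t')$. Otherwise $b^-(t)\le L'(t')\le b^+(t')$. Therefore
$$b^-(t)\le\sup_{s\le t}b^-(s)\le\inf_{s\ge t}b^+(s)\le b^+(t).$$
The two middle expressions are nondecreasing in $t$. So $\Gamma$ is nondecreasing and lies between $b^-$ and $b^+$. Since $L'(0)=-S$, this gives (2.5).

The sublevel sets of $L$ are compact, locally uniformly in $y$. Thus $b^+$ is upper semicontinuous and $b^-$ is lower semicontinuous in $(t,y)$, and $g_*$ is Borel. The identity $\Gamma(t;y)=\Gamma(0;y-t\mathbf 1)$ gives (i). Replacing $(t,y)$ by $(-t,-y)$ turns $b^\pm$ into $-b^\mp$, so $g_*$ is odd. As $|g_*|\le1$, (ii) follows. Permutation invariance is inherited from $L$.

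Finally, $\Gamma(t)\ge b^-(t)=L'(t)>0$ for $t>\max_wy_w$, and similarly $\Gamma(t)<0$ for $t<\min_wy_w$. So $g_*$ is nonconstant on every line parallel to $\mathbf 1$. Integration by parts along these lines gives $\beta(g_*)>0$. □

## 3 Efficiency analysis

By (2.4), we must find the distance from $S/k$ to the cone $\mathcal G(W)$ in the seminorm $\sigma$. We first reduce the lower bound to a single window, and then estimate the error of $g_*$ on overlapping windows.

Both bounds use exponential tilting together with a normal approximation, as in Bahadur and Rao [1]. We need the following form of the Berry–Esseen theorem. Suppose that $k$ independent variables are bounded by a fixed constant and have variances bounded below by a fixed positive constant. Then the distribution function of their sum is within $O(k^{-1/2})$, uniformly, of the normal distribution function with the same mean and variance.

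For centered $h\in L^2(P)$, let $\bar h$ be the average of $h$ over all permutations of the coordinates, and let $h^{(1)}(x)=\sum_{w\in W}\mathbb E[h\mid\varepsilon_w=x]$.

**Proposition 3.1** (Variance comparison). *For every centered $h\in L^2(P)$,*
$$\max\big\{\mathbb E\bar h^2,\ \mathbb E\,h^{(1)}(\varepsilon_0)^2\big\}\le\sigma^2(h)\le k\,\mathbb Eh^2 .$$

*Proof.* Let $h=\sum_{\emptyset\ne A\subset W}h_A$ be the Hoeffding decomposition [8]. Thus $h_A$ depends only on $y_A$ and has mean zero in each of its variables. List the elements of $A$ in lexicographic order, and regard $h_A$ as a function on $\mathbb R^{|A|}$.

Group the sets $A$ into classes $\mathcal C$ of translates, and put $h^{\mathcal C}=\sum_{A\in\mathcal C}h_A$. The variables $h_A(\varepsilon_A)$ and $h_B(\varepsilon_{j+B})$ are orthogonal unless $A=j+B$, and translations preserve the order. Hence
$$\sigma^2(h)=\sum_{\mathcal C}\|h^{\mathcal C}\|_2^2 .$$
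Each class has at most $k$ members, which gives the upper bound. The class of singletons contributes $\|h^{(1)}\|_2^2$.

Let $\operatorname{Sym}$ denote symmetrization on $\mathbb R^r$. The component of $\bar h$ on each set of size $r$ is $\binom kr^{-1}\operatorname{Sym}\sum_{|A|=r}h_A$. Therefore
$$\mathbb E\bar h^2=\sum_{r=1}^k\binom kr^{-1}\Big\|\operatorname{Sym}\sum_{|A|=r}h_A\Big\|_2^2\le\sum_{\mathcal C}\|h^{\mathcal C}\|_2^2 .$$
The last step uses that $\operatorname{Sym}$ is a contraction, and the Cauchy–Schwarz inequality over the at most $\binom kr$ classes of sets of size $r$. □

**Proposition 3.2** (Lower bound on one window). *Every $G\in\mathcal G(W)$ satisfies $\mathbb E(G-S)^2\ge c\,k^{-3/2}q^k$.*

*Proof.* Put $s=k^{-1/2}$ and $y^\pm=y\pm s\mathbf 1$. Monotonicity gives
$$(G-S)(y^+)-(G-S)(y^-)\ge S(y^-)-S(y^+).$$
Write $\mathbb E(G-S)^2$ once as an integral over $y^+$ and once as an integral over $y^-$, and use $A^2+B^2\ge(A-B)^2/2$. We obtain
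$$\mathbb E(G-S)^2\ge\frac14\int\min\{P(y^+),P(y^-)\}\,\Big(\big(S(y^-)-S(y^+)\big)^+\Big)^2dy.\tag{3.1}$$
The right side does not depend on $G$. It is positive because $\psi$ is strictly decreasing on $[1,\infty)$. So it suffices to consider large $k$.

Let $Z(y)=\sum_w\psi'(y_w)$. Taylor's formula yields
$$|S(y^+)-S(y^-)-2sZ(y)|\le4ks^3=4s,\qquad P(y^\pm)\ge P(y)\,e^{-s|S(y)|-1}.$$
On the set $\{Z\le-3,\ |S|\le2\sqrt k\}$, the integrand in (3.1) is thus at least $4s^2e^{-3}P(y)$.

Condition on the absolute values $|y_w|$. They determine $Z$, while $S$ becomes a sum of independent symmetric terms bounded by one. By Chebyshev's inequality, $|S|\le2\sqrt k$ has conditional probability at least $3/4$. Hence
$$\mathbb E(G-S)^2\ge c\,k^{-1}\,\mathbb P(Z\le-3).$$

Let $\mathbb Q$ have density $q^{-k}e^{-\lambda Z}$ with respect to $P$. By (2.1), under $\mathbb Q$ the summands of $Z$ are independent, identically distributed, centered, bounded and nonconstant. By the Berry–Esseen theorem, there is an absolute constant $B$ such that $\mathbb Q(-B\le Z\le-3)\ge ck^{-1/2}$ for all large $k$. Consequently
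$$\mathbb P(Z\le-3)\ge q^ke^{-\lambda B}\,\mathbb Q(-B\le Z\le-3)\ge c\,k^{-1/2}q^k.\qquad\square$$

Proposition 3.2 uses only concavity of $L$ near the true value. For the upper bound we must also control failures of monotonicity between distant points. Define
$$\chi_s(x)=\frac12\big(\rho(x-s)-\rho(x)\big)+\lambda\int_0^1\psi'(x-\tau s)\,d\tau,\qquad M(s)=\mathbb Ee^{-\chi_s(\varepsilon_0)}.$$
Note that $M(0)=q$. The next proposition shows that distant failures are strictly less likely than local ones. This is where the exact form of the Cauchy density matters.

**Proposition 3.3** (Decay with distance). *There is $\kappa>0$ such that $M(s)\le q(1+s^2)^{-\kappa}$ for all $s\in\mathbb R$.*

*Proof.* Let $r=s/2\neq0$. After a translation,
$$M(s)=\int\sqrt{p(x+r)p(x-r)}\,\exp\Big(-\lambda\,\frac{\psi(x+r)-\psi(x-r)}{2r}\Big)dx .$$
Substitute $x=\sqrt{1+r^2}\tan(\phi/2)$, as is customary for the Cauchy family [10], and write $\nu=\cos\phi$. Then
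$$\big(1+(x+r)^2\big)\big(1+(x-r)^2\big)=\frac{(1+r^2+x^2)^2(1+r^2\nu^2)}{1+r^2}.$$
It follows that
$$\sqrt{p(x+r)p(x-r)}\,dx=\frac{d\phi}{2\pi\sqrt{1+r^2\nu^2}},\qquad \frac{\psi(x+r)-\psi(x-r)}{2r}=\frac{\nu(1+\nu)}{1+r^2\nu^2}.$$
Pairing $\nu$ with $-\nu$ gives
$$M(s)=\frac2\pi\int_0^{\pi/2}\Lambda\Big(\frac1{1+r^2\nu^2},\nu\Big)d\phi,\qquad \Lambda(\tau,\nu)=\sqrt\tau\,e^{-\lambda\tau\nu^2}\cosh(\lambda\tau\nu).$$
For $0\le\nu\le1$ and $z=\lambda\tau\nu$,
$$\tau\,\partial_\tau\log\Lambda=\frac12-\nu z+z\tanh z\ge\frac12-\frac{2z}{e^{2z}+1}\ge\frac12-\frac1e>\frac18 .$$
Thus $\Lambda(\tau,\nu)\le\tau^{1/8}\Lambda(1,\nu)$ for $0<\tau\le1$, and
$$\frac{M(s)}q\le\frac2{\pi q}\int_0^{\pi/2}(1+r^2\nu^2)^{-1/8}\Lambda(1,\nu)\,d\phi .$$
The right side is continuous in $s$, equals one at $s=0$, and is less than one elsewhere. It is at most $1-cs^2$ near zero and is $O(|s|^{-1/4})$ at infinity. Hence it is at most $(1+s^2)^{-\kappa}$ for a sufficiently small $\kappa>0$. □

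**Proposition 3.4** (Error of the convexification). *There are absolute constants $k_0$ and $\zeta\in(0,1)$ with the following property. If $k\ge k_0$, $0\le d\le k$, and $\mathcal F$ is generated by $k-d$ of the coordinates, then*
$$\mathbb E\big(\mathbb E[\Delta\mid\mathcal F]\big)^2\le C\,k^{-3/2}q^k\zeta^d .$$

*Proof.* *Step 1: reduction to a grid.* For $s\ne0$, put $V(s)=(L'(s)-L'(0))/s$. The definition (2.5) says that
$$\Delta=\sup\big(\{0\}\cup\{-|s|V(s):\ s\ne0,\ L(s)\le L(0)\}\big).$$
Let $\Psi(s)=\sum_w\chi_s(y_w)$. For $s\neq0$,
$$\Psi(s)=\tfrac12\big(L(s)-L(0)\big)+\lambda V(s).$$
Hence $\Delta\le\lambda^{-1}\sup_s|s|\,(-\Psi(s))^+$.

We have $|\Psi''|\le(1+4\lambda)k$. On an interval of length $k^{-1/2}$, the function $\Psi$ therefore lies at most $K=(1+4\lambda)/8$ below its linear interpolant. This gives
$$\Delta\le\frac1{\lambda\sqrt k}\sum_{l\in\mathbb Z}(|l|+1)\,X\big(l/\sqrt k\big),\qquad X(s)=(K-\Psi(s))^+.\tag{3.2}$$

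*Step 2: one grid point.* Fix $s$. Let $\Psi_1=\Psi(s)$, and let $\Psi_2$ be obtained from it by independently resampling the $d$ coordinates not used by $\mathcal F$. Since $(K-x)^+\le Ce^{-x/2-|x|/4}$,
$$\begin{aligned}\mathbb E\big(\mathbb E[X(s)\mid\mathcal F]\big)^2&=\mathbb E\big[(K-\Psi_1)^+(K-\Psi_2)^+\big]\\&\le C\,\mathbb E\big[e^{-\Psi_1/2-\Psi_2/2}e^{-|\Psi_1|/4}\big]\\&=C\,M(s)^{k-d}\,\widetilde M(s)^{2d}\ \mathbb E_{\mathbb Q}\,e^{-|\Psi_1|/4}.\end{aligned}\tag{3.3}$$
Here $\widetilde M(s)=\mathbb Ee^{-\chi_s(\varepsilon_0)/2}$. Under $\mathbb Q$ the coordinates are independent. The shared ones have density proportional to $pe^{-\chi_s}$, and the others have density proportional to $pe^{-\chi_s/2}$. By the Cauchy–Schwarz inequality, $\widetilde M^2\le M$.

Suppose first that $|s|\le1$. The functions $\chi_s(x)$ are uniformly bounded and jointly continuous in $(s,x)$. None of them is constant in $x$, because $\chi_s(x)\to0$ as $|x|\to\infty$ while $M(s)<1$. By compactness, $\widetilde M(s)^2\le\zeta M(s)$ for some absolute $\zeta<1$, and the variances of $\chi_s$ under both tilted densities are bounded below. By the Berry–Esseen theorem, $\Psi_1$ lies in any unit interval with $\mathbb Q$-probability at most $Ck^{-1/2}$. Thus the last expectation in (3.3) is at most $Ck^{-1/2}$.

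Increase $\zeta$, if necessary, so that $2^{-\kappa/4}\le\zeta<1$. If $|s|>1$, then (3.3) is at most $CM(s)^k$, and
$$(1+s^2)^{-\kappa k/2}\le2^{-\kappa k/2}\le Ck^{-1/2}\zeta^d .$$
In both cases Proposition 3.3 gives
$$\mathbb E\big(\mathbb E[X(s)\mid\mathcal F]\big)^2\le C\,k^{-1/2}q^k\zeta^d\,(1+s^2)^{-\kappa k/2}.\tag{3.4}$$

*Step 3: summation.* Choose $k_0>4/\kappa$. Since $(1+l^2/k)^k$ is nondecreasing in $k$, for $k\ge k_0$ we have
$$\sum_{l\in\mathbb Z}(|l|+1)(1+l^2/k)^{-\kappa k/4}\le\sum_{l\in\mathbb Z}(|l|+1)(1+l^2/k_0)^{-\kappa k_0/4}<\infty .$$
Take conditional expectations in (3.2), and apply Minkowski's inequality and (3.4). This proves the claim. □

We can now prove the main result.

**Theorem 3.1** (Sharp price of convexity). *There are absolute constants $c,C>0$ such that, for every window $W\subset\mathbb Z^2$ with $k$ pixels,*
$$c\,k^{-7/2}q^k\ \le\ 1-e^*(W)\ \le\ 1-e(g_*)\ \le\ C\,k^{-7/2}q^k .$$

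*Proof.* If $g\in\mathcal G(W)$, then $k\bar g\in\mathcal G(W)$. Since $S$ is invariant under permutations, Propositions 3.1 and 3.2 give
$$\sigma^2(g-S/k)\ge k^{-2}\,\mathbb E(k\bar g-S)^2\ge c\,k^{-7/2}q^k .$$
As $\mathcal G(W)$ is a cone, the lower bound follows from (2.4).

For the upper bound we may assume $k\ge k_0$, because $1-e(g_*)\le1$. Put $h=g_*-S/k$. It is centered, so only those $j$ with $W\cap(j+W)\ne\emptyset$ contribute to $\sigma^2(h)$. For such $j$, let $d(j)=|W\setminus(j+W)|$, and let $\mathcal F_j$ be generated by the shared noise variables.

The values of $\Delta$ on the two windows are conditionally independent given $\mathcal F_j$. They have the same conditional expectation, because $\Delta$ is invariant under permutations. By (2.5) and Proposition 3.4,
$$\big|\mathbb E[h(\varepsilon_W)h(\varepsilon_{j+W})]\big|\le k^{-2}\,\mathbb E\big(\mathbb E[\Delta\mid\mathcal F_j]\big)^2\le C\,k^{-7/2}q^k\zeta^{d(j)} .$$

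At most $(d+1)^2$ of these translations satisfy $d(j)=d$. Indeed, the lexicographically least element of $W\cap(j+W)$ is among the first $d+1$ elements of $W$, and also among the first $d+1$ elements of $j+W$. Its two positions determine $j$. Hence
$$\sigma^2(h)\le C\,k^{-7/2}q^k\sum_{d\ge0}(d+1)^2\zeta^d\le C\,k^{-7/2}q^k,$$
and (2.4) completes the proof. □

**Remark 3.1.** One could allow each summand of the fidelity term to be a convex function of all of $v_{i+W}$. On constant images, a shift-equivariant term of this kind with a centered, square-integrable score reduces to Definition 2.1. So it cannot beat the lower bound, even for estimating a single gray level.

## 4 Comparisons and application to deblurring

### 4.1 The median filter penalty

In this subsection $0\in W$ and $k\ge5$ is odd, so that the median has finite variance. Then $g_{\gamma,\mu}\in\mathcal G(W)$ whenever $8\mu\gamma^2\ge1$. Recall that $\gamma=1$ means $\gamma=\xi$ in the original units.

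**Theorem 4.1** (Efficiency of the median penalty).

*(a) For a $3\times3$ window, $e(g_{1,1/8})>0.912>e^*(\{0\})$.*

*(b) For every such $W$ and every $\mu\ge1/8$, $e(g_{1,\mu})<0.985$.*

*(c) The supremum of $e(g_{\gamma,\mu})$ over all such $W$, and all $\gamma,\mu>0$ with $8\mu\gamma^2\ge1$, is less than one.*

*Proof.* Equivariance gives $\beta(\operatorname{med})=1$. Also $[\psi(y_0),h]=\beta(h)$ for every centered $h$. Hence
$$\beta(g_{1,\mu})=\tfrac12+2\mu,\qquad \sigma^2(g_{1,\mu})=\tfrac12+4\mu+4\mu^2\sigma^2(\operatorname{med}),$$
and so
$$\frac1{e(g_{1,\mu})}=1+\Big(\frac{4\mu}{1+4\mu}\Big)^2\Big(\frac{\sigma^2(\operatorname{med})}2-1\Big).\tag{4.1}$$

(a) For $k=9$, the variable $\frac2\pi\arctan(\operatorname{med})$ has density $\frac{315}{256}(1-x^2)^4$ on $(-1,1)$. For $0\le x<1$,
$$\tan\frac{\pi x}2=\frac{4x}\pi\sum_{l\ge0}\frac1{(2l+1)^2-x^2}\le\frac{4x}\pi\Big(\frac1{1-x^2}+\frac14\Big).$$
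Therefore
$$\mathbb E\operatorname{med}^2\le\frac{315}{8\pi^2}\int_0^1x^2(1-x^2)^2\Big(1+\frac{1-x^2}4\Big)^2dx=\frac{315}{8\pi^2}\cdot\frac8{77}=\frac{45}{11\pi^2}.$$
Proposition 3.1 gives $\sigma^2(\operatorname{med})\le405/(11\pi^2)<3.731$. By (4.1), $1/e(g_{1,1/8})<1.0962$.

(b) The function $h_1=\operatorname{med}^{(1)}$ is nondecreasing and centered, and $\mathbb E[h_1\psi]=\beta(\operatorname{med})=1$. So it is an admissible score for a single pixel. Proposition 3.1 and [7] give
$$\sigma^2(\operatorname{med})\ge\mathbb Eh_1^2\ge2/e^*(\{0\})>2/0.879 .$$
Since $4\mu/(1+4\mu)\ge1/3$, (4.1) yields $1/e(g_{1,\mu})>1.01529$.

(c) Poisson's formula gives $\mathbb E\log(\gamma^2+(\varepsilon_0+t)^2)=\log((1+\gamma)^2+t^2)$. Thus, for $g=g_{\gamma,\mu}$,
$$\beta:=\beta(g)=\frac2{(1+\gamma)^2}+2\mu,\qquad \frac{g^{(1)}}\beta=\frac{\psi_\gamma}\beta+\omega h_1,\qquad \omega=\frac{2\mu}\beta .$$
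The condition $8\mu\gamma^2\ge1$ implies $\omega\ge1/9$ and $1/\beta\le4\gamma^2$. Since $\mathbb E[g^{(1)}\psi]=\beta$, Proposition 3.1 gives
$$\big\|g^{(1)}/\beta-2\psi\big\|_{L^2(p)}^2\le\frac2{e(g)}-2 .$$

Suppose that $e(g)\to1$ along a sequence of windows and parameters. Then $g^{(1)}/\beta\to2\psi$ in $L^2(p)$. Pass to a subsequence on which $\gamma\to\gamma_0\in[0,\infty]$.

If $\gamma_0=\infty$, note that $g^{(1)}$ is nondecreasing on $[-\gamma,\gamma]$. This forces $\psi$ to be nondecreasing on $\mathbb R$, which is false.

If $\gamma_0<\infty$, then along a further subsequence $\psi_\gamma/\beta$ converges uniformly to a continuous function vanishing at $\pm\infty$. For $\gamma_0=0$ this follows from $|\psi_\gamma/\beta|\le4\gamma$. So the nondecreasing functions $\omega h_1$ converge in $L^2(p)$ to a continuous function vanishing at $\pm\infty$. This limit is nondecreasing, hence zero, which contradicts $\mathbb E[\omega h_1\psi]=\omega\ge1/9$. □

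By Theorems 3.1 and 4.1(c), on every sufficiently large window $g_*$ is more efficient than every convex version of (1.1).

### 4.2 Restoration of blurred images

We now connect $e(g)$ with the model (2.3). The window is fixed and $n\to\infty$.

**Assumption 4.1.** (a) $H$ is periodic convolution with a nonnegative kernel of sum one. The $\ell^1$ distance between the kernel and each of its one-pixel translates is at most $\eta_n$, where $\eta_n\to0$.

(b) The sets $\Omega_1,\dots,\Omega_R$ partition $J$, and $u^*=u_{\theta^*}$, where $u_\theta=\sum_r\theta_r1_{\Omega_r}$. The number $R$ and the distinct values $\theta^*_r$ do not depend on $n$. The set $J_1=\{i:d_iu^*\ne0\}$ has $O(n)$ elements. Every image with $d_iu=0$ for all $i\notin J_1$ is constant on each $\Omega_r$.

(c) The vectors $x_i=((H1_{\Omega_r})_i)_{r\le R}$ satisfy $m^{-1}\sum_ix_ix_i^T\to\Sigma$, where $\Sigma$ is positive definite.

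For example, (a) holds for an average blur whose width tends to infinity, however slowly. If the regions are known, the Cramér–Rao covariance for $\sqrt m(\hat\theta-\theta^*)$ tends to $2\Sigma^{-1}$. The following is an oracle property in the local sense of Fan and Li [6].

**Theorem 4.2** (Limiting error of the restoration). *Suppose that Assumption 4.1 holds and $W=-W$. Let $g\in\mathcal G(W)$ be invariant under the reflection $(y_w)\mapsto(y_{-w})$, with $\beta(g)>0$. Let $\alpha\to\infty$ and $a/(\alpha m)\to\infty$. Then there are estimators $\hat\theta$ such that $u_{\hat\theta}$ is a local minimizer of $F_g$ on $\mathbb R^m$ with probability tending to one, and*
$$\sqrt m\,(\hat\theta-\theta^*)\ \Longrightarrow\ \mathcal N\Big(0,\ \frac2{e(g)}\,\Sigma^{-1}\Big).$$
*On symmetric windows, this applies to $g_*$ and to the scores $g_{\gamma,\mu}$ of Section 4.1.*

*Proof.* *Step 1: the fidelity term.* We have $|x_i|\le1$. For each fixed $j$, assumptions (a) and (b) give $\max_i|x_{i+j}-x_i|=O(\eta_n)$ and $\sum_i|x_{i+j}-x_i|=O(n)$. Hence
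$$\sum_i|x_{i+j}-x_i|^2=o(n).\tag{4.2}$$
Put $\delta_{i,w}=(x_{i+w}-x_i)\cdot\theta^*$ and $\delta_i=(\delta_{i,w})_{w\in W}$. Consider the convex function
$$Y_n(z)=\Phi_g(Hu_{\theta^*+z/n})-\Phi_g(Hu^*)=-\sum_i\int_0^{x_i\cdot z/n}g(\varepsilon_{i+W}+\delta_i-t\mathbf 1)\,dt,$$
and let $U_n=n^{-1}\sum_ix_i\,g(\varepsilon_{i+W})$.

For $|\delta|\le1$, the density $P(y-\delta)$ and its first two derivatives in $\delta$ are bounded by a constant multiple of $P(y)$. It follows that translation is continuous in $L^2(P)$, and that
$$\mathbb Eg(\varepsilon_W+\delta)=\sum_w\beta_w\delta_w+O(|\delta|^2),\qquad \beta_w=\mathbb E[g\,\psi(\varepsilon_w)]=\beta_{-w}.$$

Fix $z$. The variable $Y_n(z)+z\cdot U_n$ is a sum of $n^2$ terms with second moments uniformly $o(n^{-2})$. Each term is independent of all but at most $k^2$ of them. So the variance of the sum tends to zero. By (4.2), its mean is
$$\frac{\beta(g)}2\,z^T\Sigma z-\frac1n\sum_w\beta_w\sum_i(x_i\cdot z)\,\delta_{i,w}+o(1).$$
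Pair $w$ with $-w$ and sum by parts:
$$\sum_i(x_i\cdot z)(\delta_{i,w}+\delta_{i,-w})=-\sum_i\big((x_{i+w}-x_i)\cdot z\big)\,\delta_{i,w}=o(n).$$
Random convex functions that converge pointwise in probability to a finite deterministic limit converge in probability uniformly on compact sets [12]. Therefore, uniformly on compact sets,
$$Y_n(z)=-z\cdot U_n+\tfrac12\beta(g)\,z^T\Sigma z+o_{\mathbb P}(1).\tag{4.3}$$

By (4.2), the covariance of $U_n$ tends to $\sigma^2(g)\Sigma$. The central limit theorem for bounded variables with a dependency graph of bounded degree [2] applies to centered truncations of $g$. The variance of the remainder is at most a constant times the squared $L^2$ truncation error, uniformly in $n$. Hence $U_n\Rightarrow\mathcal N(0,\sigma^2(g)\Sigma)$.

*Step 2: minimization over the gray levels.* For $\theta$ near $\theta^*$, the norms $\|d_iu_\theta\|$ vanish for $i\notin J_1$ and are bounded below for $i\in J_1$. The derivative of $\ln(1+at)$ is at most $1/t$. So the regularizer changes by $O(|z|)$ between $\theta^*$ and $\theta^*+z/n$, uniformly in $a$. Since $\alpha\to\infty$, the function $\frac2\alpha\big(F_g(u_{\theta^*+z/n})-F_g(u^*)\big)$ also has the expansion (4.3).

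Let $\hat z$ be a measurable minimizer of this function on the closed unit ball centered at $z_n=\beta(g)^{-1}\Sigma^{-1}U_n$. The sequence $z_n$ is tight, so $\hat z-z_n\to0$ in probability. Thus $\hat\theta=\theta^*+\hat z/n$ has the stated limit law. With probability tending to one, it is a local minimizer of $\theta\mapsto F_g(u_\theta)$.

*Step 3: local minimality in $\mathbb R^m$.* Fix one pixel in each region. For $u$ near $u_{\hat\theta}$, let $u_\theta$ agree with $u$ at these pixels, and put $T=\sum_{i\notin J_1}\|d_iu\|$. By (b), each region is connected through the stencils $\{i,i+(1,0),i+(0,1)\}$ with $i\notin J_1$. Following shortest chains of stencils gives $\|u-u_\theta\|_\infty\le\sqrt2\,T$.

Near $u_{\hat\theta}$, the terms of the regularizer indexed by $J_1$ have total Lipschitz constant $O(n)$ in the maximum norm. By monotonicity of $g$, the function $\Phi_g(H\,\cdot)$ has Lipschitz constant at most
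$$\sum_i\sum_\pm|g(\varepsilon_{i+W}+\delta_i\pm\mathbf 1)|=O_{\mathbb P}(m)$$
on the set $\|u-u^*\|_\infty\le1$. Finally, $\ln(1+at)\ge at/2$ for $0\le t\le1/a$. Thus, on a sufficiently small neighborhood of $u_{\hat\theta}$,
$$F_g(u)-F_g(u_\theta)\ge\Big(\frac a2-O_{\mathbb P}(\alpha m)\Big)T .$$
With probability tending to one, the bracket is positive, and then $F_g(u)\ge F_g(u_\theta)\ge F_g(u_{\hat\theta})$. □

**Remark 4.1.** Theorem 4.2 concerns a local minimizer with the correct regions. It does not assert that this minimizer is global, or that a particular algorithm finds it.

## 5 Conclusions

We determined, up to absolute constants, the least efficiency that a shift-equivariant convex fidelity term on a window of $k$ pixels must lose under Cauchy noise of known level. The loss is of order $k^{-7/2}q^k$ for every window, and an explicit monotone modification of the window score attains it. The median penalty can beat every convex loss of a single residual, but its loss never tends to zero.

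The constants in Theorem 3.1 are not evaluated, so the theorem does not quantify the gain of $g_*$ on a particular small window. The efficiency also describes only regions where the blurred image varies slowly across the window. The best choice of window near sharp edges remains open.
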